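\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}

\title{The Proximal Robbins--Monro Method Needs\\ Less Than One Observation per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Robbins--Monro procedure takes each observation at a proximal point of the unknown objective. Since that point cannot be computed, the procedure is regarded as an idealization, and its black-box approximations spend many observations on every step. We ask how many observations the procedure itself requires. For sufficiently smooth, $\mu$-strongly convex objectives and isotropic Gaussian noise, the answer is less than one per step. With learning rates $\gamma_k$, every algorithm that reproduces the law of the iterates exactly needs at least $S_n=\sum_{k\le n}(1+\gamma_k\mu)^{-2}$ observations for the first $n$ steps. We construct an exact online algorithm that almost surely uses $S_n+o(n-S_n)$. A constant learning rate therefore costs $(1+\gamma\mu)^{-2}$ observations per step, and the rate $\gamma_1/n$ costs $n-(2\mu\gamma_1+o(1))\log n$ in total. The classical procedure admits no such saving. The smoothness we assume is proportional to the dimension, and this order is necessary: with fewer than $p/4$ derivatives of the gradient in dimension $p$, the worst-case cost per step at a constant learning rate grows as a power of $n$.
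\end{abstract}

\section{Introduction}

\citet{robbins1951} showed how to find the zero $\theta_\star$ of a function $h$ that can be evaluated only with noise. An experimenter chooses a point $\theta\in\R^p$ and observes a random vector $H(\theta,\xi)$ with mean $h(\theta)$. Given learning rates $\gamma_n$, the classical procedure is
\begin{equation}\label{eq:rm}
\theta_n=\theta_{n-1}-\gamma_nH(\theta_{n-1},\xi_n).
\end{equation}
It uses one observation per step, and it can be unstable when the learning rates are large.

For $h=\nabla F$ with $F$ convex, \citet{toulis2021} proposed to move the observation to the proximal point of \citet{rockafellar1976}:
\begin{equation}\label{eq:prox}
\theta_n^++\gamma_nh(\theta_n^+)=\theta_{n-1},\qquad
\theta_n=\theta_{n-1}-\gamma_nH(\theta_n^+,\xi_n).
\end{equation}
This \emph{proximal Robbins--Monro procedure} is stable at every learning rate. However, $\theta_n^+$ depends on the unknown $h$. When $H$ is a black box, Toulis et al.\ approximate $\theta_n^+$ by an inner stochastic approximation. Their guarantee asks for a number of observations per step of order at least $(1+\gamma L)^2$, where $\gamma$ is the learning rate and $L$ is the Lipschitz constant of $h$.

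This suggests that stability must be paid for with additional observations. We examine that suggestion by asking a question about procedure~\eqref{eq:prox} itself: \emph{how many observations are needed to generate its first $n$ iterates, with exactly the right joint law?}

\section{The cost of proximal steps: An overview}\label{sec:overview}

Suppose that $H(\theta,\xi)=h(\theta)+\xi$ with standard normal noise. As a first example, let $h(\theta)=\mu(\theta-\theta_\star)$ with $\mu$ known, and let $\gamma_n=1/\mu$. Then
\[
h(\theta_n^+)=\tfrac12\mu\theta_{n-1}+\tfrac12h(0),
\]
so a step of~\eqref{eq:prox} needs only a draw from $\cN(h(0)/2,I)$. Take one observation at the origin and append three artificial standard normal vectors. Apply an orthogonal $4\times4$ matrix whose first column is $(\frac12,\frac12,\frac12,\frac12)^\top$. The result is four independent draws of the required kind. One observation has paid for four exact steps.

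The mechanism behind this example is general. Write $m_\gamma(h,\theta)=h(x)$, where $x$ is the proximal point, that is, the solution of $x+\gamma h(x)=\theta$. If $h$ and $h'$ are gradients of $\mu$-strongly convex functions, then
\begin{equation}\label{eq:contract}
|m_\gamma(h',\theta)-m_\gamma(h,\theta)|\le\frac{|h'(x)-h(x)|}{1+\gamma\mu}.
\end{equation}
A proximal step therefore carries at most a fraction $(1+\gamma\mu)^{-2}$ of the information in an observation at $x$. The rest is lost because the iterates do not reveal where the observation was taken. This points to the cost
\begin{equation}\label{eq:Sn}
S_n=\sum_{k=1}^nc_k,\qquad c_k=(1+\gamma_k\mu)^{-2}.
\end{equation}

Reaching $S_n$ over a nonparametric class raises three difficulties. Observations come in whole units, and the procedure never returns to the same point. The map $h\mapsto m_\gamma(h,\theta)$ is nonlinear. Finally, the output law must be exact under every $h$, including those that a preliminary estimate has ruled out by mistake.

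We handle the first difficulty by saving the unused part of each observation and spending the savings at other points. We handle the second by linearizing around a pilot estimate. For the third, we use the information discarded by the linearized step to test that step against all $h$ at once. The accepted paths have a law dominated by the target law, and a slow sampler supplies the remainder. Almost surely, the slow sampler is called only finitely often.

\subsection{Related work and contributions}

When $\xi$ is observable, one can replace $\theta_n^+$ by $\theta_n$ in the update. This gives implicit stochastic gradient descent \citep{toulis2017,asi2019}, which is a different process and is unavailable with a black box. The closest black-box result is due to \citet{asi2021}, who build on the multilevel method of \citet{blanchet2015}. For Lipschitz convex objectives, they estimate a proximal point with bias $\delta$, at expected cost and variance $O(\log(1/\delta))$. Their assumptions on smoothness and noise are much weaker than ours. Their estimator does not reproduce the law of~\eqref{eq:prox}, and its cost diverges as $\delta\to0$.

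Exact simulation from inputs of unknown law goes back to Bernoulli factories \citep{keane1994,nacu2005}. Recent work applies such ideas to the proximal sampler, whose transitions are Gaussian tilts of $e^{-F}$ and differ from those of~\eqref{eq:prox}. \citet{chen2026} obtain high accuracy from polylogarithmically many light-tailed stochastic gradients per transition. \citet{vence2026} obtains exact transitions from a bounded expected number of noiseless function values. These methods pay for each transition separately. Sample amplification \citep{axelrod2020} does return more draws than it receives, but with a total variation error.

We determine the cost of the whole trajectory of~\eqref{eq:prox}, with zero error and with the sharp constant in the saving over~\eqref{eq:rm}. We also show that the answer changes when smoothness is low relative to dimension. We know of no earlier result of either kind.

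Several of our tools are borrowed. Splitting a Gaussian observation by adding noise is known as data fission \citep{leiner2021}. Localizing around a pilot estimate is standard in the asymptotic equivalence of experiments \citep{nussbaum1996,grama2006}, where low smoothness is also a known obstruction \citep{brown1998}. Sampling a cheap dominated component and a rare remainder is the composition method \citep{devroye1986}. Our slow sampler adapts the geometric mixture of \citet{keane1994}.

\section{Theory of exact implementations}\label{sec:theory}

We state the main results here and describe the algorithm in Section~\ref{sec:algorithm}. Proofs are in the appendices. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $|\cdot|_F$ the Frobenius norm. Fix $\theta_0\in\R^p$, an integer $s\ge1$, and constants $0<\mu<L$. The following assumptions hold throughout.

\begin{assumption}
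The learning rates satisfy $0<\gamma_n\le\bar\gamma$ and $\Gamma_n=\sum_{k\le n}\gamma_k\to\infty$.
\end{assumption}

\begin{assumption}
The function $h$ belongs to the class $\cH$ of $C^s$ gradient fields on $\R^p$ that satisfy $\mu I\preceq\nabla h\preceq LI$ and whose partial derivatives of orders $2,\dots,s$ are bounded in norm by $L$.
\end{assumption}

\begin{assumption}
An observation at $x$ returns $h(x)+\xi$, where $\xi\sim\cN(0,I)$ is unobserved and independent of the past.
\end{assumption}

Noise with a known covariance $\sigma^2I$ reduces to this case by rescaling, which leaves $\gamma_n\mu$ unchanged. No bound on $\theta_\star$ is assumed. We give $\cH$ the topology of locally uniform convergence, which is separable and metrizable.

An \emph{exact implementation} is a randomized algorithm that knows $\theta_0$, $(\gamma_n)$ and $\cH$, and chooses its observation points adaptively. It announces $\theta_n$ after $T_n$ observations, where $T_1\le T_2\le\cdots$ are stopping times. For every $h\in\cH$, each $T_n$ must be almost surely finite, and $(\theta_n)_{n\ge1}$ must have the law defined by~\eqref{eq:prox}. We count only observations. Computation and artificial randomness are free.

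\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
For every exact implementation, every $h\in\cH$ and every $n$, we have $T_n\ge S_n$ almost surely.
\end{theorem}

The bound holds on almost every run and at every objective. In particular, it involves the constant $\mu$ of the class even when the true objective has greater curvature. The same proof shows that an exact implementation of the classical procedure~\eqref{eq:rm} has $T_n\ge n$.

\subsection{Attaining the bound}

\begin{theorem}\label{thm:upper}
Suppose that $s\ge200p$. There is an exact implementation such that, for every $h\in\cH$,
\[
T_n=S_n+O\big(\Gamma_n^{\,1-1/(200p)}\big)\qquad\text{almost surely.}
\]
\end{theorem}

Since $n-S_n$ is of order $\Gamma_n$, the remainder is negligible compared with the saving. The two theorems identify the optimal cost for the usual learning rates:
\[
\begin{array}{lll}
\gamma_n=\gamma: &\quad& T_n/n\to(1+\gamma\mu)^{-2},\\[2pt]
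\gamma_n=\gamma_1n^{-\alpha},\ 0<\alpha<1: && n-T_n\sim2\mu\gamma_1n^{1-\alpha}/(1-\alpha),\\[2pt]
\gamma_n=\gamma_1/n: && n-T_n\sim2\mu\gamma_1\log n.
\end{array}
\]
The Lipschitz constant $L$ and the dimension $p$ affect only the remainder.

\begin{remark}
The saving is consistent with statistical lower bounds. For $h(\theta)=\mu(\theta-\theta_\star)$ and constant $\gamma$, the average of $\theta_1,\dots,\theta_n$ has asymptotic covariance $(1+\gamma\mu)^2I/(\mu^2n)$. This equals $I/(\mu^2S_n)$, the Cram\'er--Rao bound for $S_n$ observations.
\end{remark}

\subsection{The role of smoothness}

We have not optimized the constant $200$. The next result shows that the required smoothness must nevertheless grow linearly with the dimension.

\begin{theorem}\label{thm:rough}
Suppose that $s<p/4$ and that $\gamma_n=\gamma$ is constant. For every exact implementation,
\[
\sup_{h\in\cH}\P_h\big(T_n>n^{1+1/(5s)}\big)\to1\qquad\text{as }n\to\infty.
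\]
\end{theorem}

The case $s=1$ is the familiar class of strongly convex objectives with Lipschitz gradient. For that class, in dimension five or more, $n$ steps can require more than $n^{6/5}$ observations. The reason is that the iterates reflect terms that are quadratic in the fine structure of $h$, and single observations say very little about those terms.

\section{The optimal implementation}\label{sec:algorithm}

We divide the steps into blocks, indexed by $j\ge j_0$. Block $j$ is the shortest run of steps after the preceding block whose learning rates sum to at least $2^j$. Each block uses fresh observations. In this section we describe one block. We relabel its steps $1,\dots,n$, call its starting point $\theta_0$, and put $\Gamma=\sum_{k\le n}\gamma_k$.

Here and in Appendix~\ref{app:upper}, $C$ denotes a positive constant that depends only on $p,s,\mu,L,\bar\gamma$ and may change between occurrences. We choose $j_0$ so that $\Gamma$ is sufficiently large in terms of these parameters. Set
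\[
R=\Gamma^{1/(100p)},\qquad M=\lceil\Gamma^{0.96}\rceil,\qquad M_0=\lceil\Gamma R^{-1/2}\rceil,\qquad\delta=\Gamma^{-0.1}.
\]
Let $D=[-(1+2\bar\gamma)R,(1+2\bar\gamma)R]^p$. Write $\|g\|=\sup_D|g|$ and $\cH_t=\{h\in\cH:|h(0)|\le t\}$.

Divide $D$ into equal cubes of side between $1/(2R)$ and $1/R$. On each cube, use tensor-product Lagrange interpolation of degree $s-1$ in each variable. This gives nodes $a_1,\dots,a_q\in D$, with $q\le CR^{2p}=C\Gamma^{0.02}$, and weights $\phi=(\phi_1,\dots,\phi_q)^\top$ satisfying
\begin{equation}\label{eq:interp}
\sum_l\phi_l=1,\qquad\sum_l|\phi_l|\le C,\qquad
\Big\|h-\sum_l\phi_lh(a_l)\Big\|\le CR^{-s}\le C\Gamma^{-2}\quad(h\in\cH).
\end{equation}
The last bound holds because interpolation reproduces the Taylor polynomial of degree $s-1$. Consequently,
\begin{equation}\label{eq:nodes}
\|h-h'\|\le C\max_l|h(a_l)-h'(a_l)|+C\Gamma^{-2}\qquad(h,h'\in\cH).
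\end{equation}

\subsection{Fractional observations}

The first ingredient supplies a fraction $c_k$ of an observation at an average price of $c_k$, up to a small bias.

\begin{lemma}\label{lem:fraction}
Let points $x_1,\dots,x_n\in D$ be presented one at a time, each chosen from the earlier answers and from independent outside randomness. There is a procedure whose $k$th answer has, given these, the law
\[
z_k\sim\cN\big(\sqrt{c_k}\,\{h(x_k)+\Delta_k(h)\},\,I\big).
\]
The first $k$ answers use at most $\sum_{i\le k}c_i+C\Gamma^{0.98}$ observations. The bias $\Delta_k(h)$ is determined by $h$ and $x_1,\dots,x_k$, and is continuous in $h$. There are $b_k\in\{0,1\}$, determined by $x_1,\dots,x_k$, such that for all $h\in\cH$,
\begin{equation}\label{eq:bias}
|\Delta_k(h)|\le C\Gamma^{-3/2}(1-b_k),\qquad\sum_{k\le n}(1-b_k)\le C\Gamma.
\end{equation}
\end{lemma}

\subsection{The fast mode}

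\paragraph{Pilot.} Observe each node $M$ times. From a fixed countable dense subset of $\cH_R$, select the first $h_0$ whose largest deviation from the $q$ sample means is within $1/\Gamma$ of the infimum. From now on we condition on $h_0$, and for $h\in\cH$ we write $g=h-h_0$.

\paragraph{Test data.} Take $M$ further observations at each node and $M_0$ at the origin. Center the sample means at the values of $h_0$ and standardize them. This gives a vector $w_0\sim\cN(\omega_0(h),I)$, where
\[
\omega_0(h)=\big(\sqrt{M_0}\,g(0),\sqrt M\,g(a_1),\dots,\sqrt M\,g(a_q)\big).
\]

\paragraph{Proposal.} At step $k$, let $\bar\theta_{k-1}$ be the projection of $\theta_{k-1}$ onto the ball of radius $R$ about the origin. Solve $x_k+\gamma_kh_0(x_k)=\bar\theta_{k-1}$. The solution lies in $D$ by Lemma~\ref{lem:resolvent} below. Define the commuting symmetric matrices
\[
A_k=(I+\gamma_k\nabla h_0(x_k))^{-1},\qquad B_k=(c_kI-A_k^2)^{1/2}.
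\]
Obtain $z_k$ from Lemma~\ref{lem:fraction}, draw an artificial $\xi_k'\sim\cN(0,I)$, and apply the orthogonal transformation
\[
\begin{pmatrix}u_k\\w_k\end{pmatrix}
=\frac1{\sqrt{c_k}}\begin{pmatrix}A_k&B_k\\B_k&-A_k\end{pmatrix}
\begin{pmatrix}z_k-\sqrt{c_k}\,h_0(x_k)\\\xi_k'\end{pmatrix}.
\]
Propose $y_k=h_0(x_k)+u_k$ and $\theta_k=\theta_{k-1}-\gamma_ky_k$.

Put $g_k=g(x_k)+\Delta_k(h)$. Given $u_{1:k-1}$ and $w_{0:k-1}$, the vectors $u_k$ and $w_k$ are independent and normal with identity covariance. Their means are $A_kg_k$ and $\omega_k(h)=B_kg_k$, which depend on the past only through $u_{1:k-1}$. In a true proximal step from $\bar\theta_{k-1}$, the mean of $u_k$ would instead be
\[
v_k(h)=m_{\gamma_k}(h,\bar\theta_{k-1})-h_0(x_k).
\]

\paragraph{Acceptance.} Define two log-likelihood ratios,
\[
\Lambda_k(h)=\frac12\sum_{i=1}^k\big(|u_i-v_i(h)|^2-|u_i-A_ig_i|^2\big),\qquad
\Lambda_k'(h)=\frac12\sum_{i=0}^k\big(|w_i|^2-|w_i-\omega_i(h)|^2\big).
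\]
The first measures how much the proposal overweights the path if the truth is $h$. The second is negative when the remaining data favor $h_0$ over $h$. We accept and announce $\theta_k$ if
\begin{equation}\label{eq:accept}
|\theta_{k-1}|\le R\qquad\text{and}\qquad
\sup_{h\in\cH}\big[\Lambda_k(h)+\min\{0,\Lambda_k'(h)\}\big]\le\delta.
\end{equation}
This rule does not involve the true $h$. By continuity, the supremum may be taken over a countable set.

We enter the fast mode with probability $e^{-2\delta}$ at the start of the block, and leave it at the first rejection. Let $\pi_{k,h}$ be the density of $y_{1:k}$ under~\eqref{eq:prox}, where $y_i=(\theta_{i-1}-\theta_i)/\gamma_i$. Let $\tilde\pi_{k,h}(y_{1:k})$ be the subprobability density of entering the fast mode and accepting $y_1,\dots,y_k$.

\begin{lemma}\label{lem:dominate}
For every value of the pilot, every $h\in\cH$ and every $k\le n$, we have $\tilde\pi_{k,h}\le e^{-\delta}\pi_{k,h}$.
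\end{lemma}

\subsection{The slow mode}

Every step that is not accepted in the fast mode, including the first rejected step, is drawn from the density
\begin{equation}\label{eq:residual}
f_h(y)=\frac{(\pi_{k,h}-\tilde\pi_{k,h})(y_{1:k-1},y)}{\int(\pi_{k,h}-\tilde\pi_{k,h})(y_{1:k-1},y')\,dy'},
\end{equation}
where $y_{1:k-1}$ are the values already announced. The next lemma lets us do this with fresh observations, without knowing $h$.

\begin{lemma}\label{lem:slow}
Let $(f_h)_{h\in\cH}$ be probability densities on $\R^p$. Suppose that $h\mapsto f_h$ is continuous into $L^\infty(\R^p)$, and that $f_h(y)\ge\exp\{-K(1+|y|^2+|h(0)|^2)\}$ for some constant $K$. Then there is an algorithm that, for every $h\in\cH$, returns a draw from $f_h$ after almost surely finitely many observations.
\end{lemma}

We need no bound on the cost of this sampler, because it is rarely used.

\begin{lemma}\label{lem:accept}
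If the true function belongs to $\cH_R$, the probability that the block uses the slow mode is at most
\[
CR^{-1/4}+\P\Big(\max_{0\le k<n}|\theta_k|>R\Big),
\]
where the last probability refers to procedure~\eqref{eq:prox} started at $\theta_0$.
\end{lemma}

\section{Concluding remarks}

The contraction that makes a proximal step stable also limits the information that the step carries. For smooth objectives with Gaussian noise, this loss of information determines the cost of the procedure, which is lower than the cost of the classical one. For rough objectives in high dimension, the comparison is reversed.

These results concern observation counts, and our algorithm is not intended for practical use. The test~\eqref{eq:accept} optimizes over a function class, and the almost sure bound gives no control of the expected cost of the slow mode. We leave open the critical ratio $s/p$, which lies between $1/4$ and $200$ for constant learning rates. We also leave open the cost under non-Gaussian noise, such as the binary responses of quantile estimation.

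\appendix

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a unit vector $\be$. For $a\in\R$, let $\P_a$ be the law of the algorithm when $h(\theta)=\mu\theta+a\be$. The time $T_n$ is finite under both $\P_a$ and $\P_0$. Their likelihood ratio at that time is therefore $\exp(aU-a^2T_n/2)$, for a statistic $U$ that does not depend on $a$.

Under~\eqref{eq:prox}, the vector $(\theta_{k-1}-\theta_k)/\gamma_k$ is conditionally normal with mean $\sqrt{c_k}(\mu\theta_{k-1}+a\be)$ and identity covariance. The likelihood ratio of $\theta_{1:n}$ is thus $\exp(aV-a^2S_n/2)$, where $V$ does not depend on $a$. Exactness gives
\[
\E_0\big(e^{aU-a^2T_n/2}\mid\theta_{1:n}\big)=e^{aV-a^2S_n/2}.
\]
Apply the conditional Cauchy--Schwarz inequality to these identities at $a$ and $-a$. We get $\E_0(e^{-a^2T_n/2}\mid\theta_{1:n})\le e^{-a^2S_n/2}$. Hence $\E_0e^{a^2(S_n-T_n)/2}\le1$ for every $a$, which forces $\P_0(T_n<S_n)=0$.

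The event $\{T_n<S_n\}$ is determined by the internal randomness and the first $n$ observations. Their joint law under any $h\in\cH$ is equivalent to their law under $\P_0$, so the event is null under every $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We put a prior on $h$ and show that $\P(T_n\le t)\to0$ under the resulting joint law, where $t=\lfloor n^{1+1/(5s)}\rfloor$. Constants in this proof do not depend on $n$.

\emph{The prior.} Let $\ell=n^{-1/(4s)}$ and $\lambda=(\mu+L)/2$. Fix a smooth function $\psi\not\equiv0$ with compact support in $(0,1)^p$. Let $j(x)\in\mathbb Z^p$ index the cell $\ell(j+[0,1)^p)$ that contains $x$. Define
\[
g(x)=a\ell^s\nabla\psi(x/\ell-j(x)),\qquad h_\tau(x)=\lambda x+\tau_{j(x)}g(x).
\]
For a sufficiently small constant $a>0$, we have $h_\tau\in\cH$ whenever all $\tau_j\in\{-1,0,1\}$. Let the $\tau_j$ be independent, with probabilities $\frac14,\frac12,\frac14$ for these values. Then $\chi_j=2\tau_j^2-1$ is a uniform sign.

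\emph{One step.} Put $\alpha=1/(1+\gamma\lambda)$ and $x=\alpha\theta$. The proximal point of $\theta$ under $h_\tau$ lies in the cell of $x$. To see this, delete all perturbations outside that cell. If the proximal point of the resulting function were outside the cell, it would solve the unperturbed equation and so equal $x$, a contradiction. It is therefore inside the cell, where it also solves the equation for $h_\tau$.

It follows that $v=m_\gamma(h_\tau,\theta)-\lambda x$ depends only on $x$ and on $\sigma=\tau_{j(x)}$, and that $v=\alpha\sigma g(x-\gamma v)$. Taylor expansion gives
\[
v(x,\sigma)=\alpha\sigma g(x)-\alpha^2\gamma\sigma^2\nabla g(x)g(x)+O(a^3\ell^{3s-2}).
\]
The field $\nabla^2\psi\nabla\psi=\frac12\nabla|\nabla\psi|^2$ is not identically zero. Choose a cube $Q\subset(0,1)^p$ and a unit vector $\be$ such that $-\be^\top\nabla^2\psi\nabla\psi$ has a positive lower bound on $Q$. Since $3s-2\ge2s-1$, we can fix $a$ small enough that
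\begin{equation}\label{eq:quadratic}
\E\big[(2\sigma^2-1)\,\be^\top v(x,\sigma)\big]\ge\ell^{2s-1}/C\qquad\text{for }x\in G=\ell(Q+\mathbb Z^p),
\end{equation}
when $\sigma$ has the prior law.

\emph{The iterates are correlated with the signs.} Set $x_k=\alpha\theta_{k-1}$, $j_k=j(x_k)$ and $u_k=(\theta_{k-1}-\theta_k)/\gamma-\lambda x_k$. Let $\iota_k$ be the indicator that $x_k\in G$ and $j_k\notin\{j_1,\dots,j_{k-1}\}$. Define
\[
Z=\sum_{k=2}^n\iota_k\,\chi_{j_k}\,\be^\top u_k.
\]
Given $\tau$ and $\theta_{0:k-2}$, the point $x_k$ is normal with covariance $\alpha^2\gamma^2I$. It lies in $G$ with probability at least $1/C$. It lies in an earlier cell with probability at most $Cn\ell^p$, which tends to zero because $p>4s$. By Azuma's inequality, $\sum_k\iota_k\ge n/C$ with probability tending to one.

Now condition on $\theta_{0:k-1}$ and $\tau_{j_1},\dots,\tau_{j_{k-1}}$. If $\iota_k=1$, then $\tau_{j_k}$ still has its prior law. By~\eqref{eq:quadratic}, the $k$th term of $Z$ has conditional mean at least $\iota_k\ell^{2s-1}/C$. Its conditional variance is bounded. Since $n\ell^{2s-1}=\sqrt n/\ell$, Chebyshev's inequality gives
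\begin{equation}\label{eq:Zlarge}
\P\big(Z\ge\sqrt n/(C\ell)\big)\to1.
\end{equation}

\emph{Few observations cannot produce this correlation.} Let $\mathcal X$ consist of the internal randomness and the first $t$ observations. The likelihood factors over cells as $\prod_j\exp(\tau_jU_j-\tau_j^2I_j/2)$. Here $U_j$ and $I_j$ are functions of $\mathcal X$, and $I_j$ is the sum of $|g|^2$ over the observation points in cell $j$. Thus the $\tau_j$ are independent given $\mathcal X$, and
\[
\hat\chi_j:=\E(\chi_j\mid\mathcal X)=\frac{e^{-I_j/2}\cosh U_j-1}{e^{-I_j/2}\cosh U_j+1}\ge-\frac{I_j}2.
\]
Because $\E\hat\chi_j=0$, we obtain $\E|\hat\chi_j|\le\E I_j$. Summing over cells gives $\E\sum_j|\hat\chi_j|\le Ct\ell^{2s}$.

The event $\mathcal A=\{T_n\le t,\ \max_{k\le n}|u_k|\le\log n\}$ is determined by $\mathcal X$. On it, $Z$ is a linear combination of at most $n$ distinct signs $\chi_j$, with coefficients determined by $\mathcal X$ and bounded by $\log n$. Bounding its conditional mean and variance yields
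\[
\E\big(|Z|\,1_{\mathcal A}\big)\le C(t\ell^{2s}+\sqrt n)\log n=o(\sqrt n/\ell).
\]
Together with~\eqref{eq:Zlarge}, this shows that $\P(\mathcal A)\to0$. Each $u_k$ is a bounded vector plus standard normal noise, so $\P(\max_{k\le n}|u_k|>\log n)\to0$. Hence $\P(T_n\le t)\to0$.
\end{proof}

\section{Proofs for the optimal implementation}\label{app:upper}

We first record some facts about proximal points, which include~\eqref{eq:contract}.

\begin{lemma}\label{lem:resolvent}
Let $x$ and $x'$ be the proximal points of $\theta$ under $h,h'\in\cH$, at rate $\gamma$. Let $\bar J$ be the average of $\nabla h'$ on the segment from $x$ to $x'$. Then
\[
m_\gamma(h',\theta)-m_\gamma(h,\theta)=(I+\gamma\bar J)^{-1}(h'-h)(x).
\]
Moreover, $|m_\gamma(h,\theta)|\le|h(\theta)|$, $|x|\le|\theta|+\gamma|h(0)|$, and $|x-\theta_\star|\le|\theta-\theta_\star|/(1+\gamma\mu)$, where $\theta_\star$ is the zero of $h$.
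\end{lemma}

\begin{proof}
Call the difference $v$. Then $x'-x=-\gamma v$, so $v=h'(x')-h(x)=(h'-h)(x)-\gamma\bar Jv$, which is the identity. The map $x\mapsto x+\gamma h(x)$ expands distances by a factor of at least $1+\gamma\mu$. Comparing $x$ with $\theta$, $0$ and $\theta_\star$ gives the three inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fraction}]
\emph{The schedule.} Put $W_0=MI_q$. At step $k$, write $\phi=\phi(x_k)$ and set
\[
W_k=W_{k-1}+(b_k-c_k)\phi\phi^\top,
\]
where $b_k\in\{0,1\}$ minimizes $|W_k-W_0|_F$. Averaging over $b_k=1$ and $b_k=0$, with weights $c_k$ and $1-c_k$, shows that
\[
|W_k-W_0|_F^2\le|W_{k-1}-W_0|_F^2+c_k(1-c_k)|\phi|^4.
\]
Since $1-c_k\le2\mu\gamma_k$, we have $|W_k-W_0|_F\le C\sqrt\Gamma<M$. So $W_k$ is positive definite. By~\eqref{eq:interp}, the entries of $W_k-W_0$ sum to $\sum_{i\le k}(b_i-c_i)$. Hence
\begin{equation}\label{eq:count}
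\Big|\sum_{i\le k}(b_i-c_i)\Big|\le Cq\sqrt\Gamma.
\end{equation}
This proves the second bound in~\eqref{eq:bias}.

\emph{The reserve.} Let $\beta$ be the $q\times p$ matrix with rows $h(a_l)^\top$, and let $\epsilon(x)=h(x)-\beta^\top\phi(x)$. We maintain a $q\times p$ matrix $Z_k$ with the following property. Given $z_{1:k}$ and the outside randomness, its entries are independent and normal with variance one, and its mean is $W_k^{1/2}\beta+E_k$. The error $E_k$ is a linear function of $\epsilon(x_1),\dots,\epsilon(x_k)$, with coefficients determined by $x_{1:k}$. To start, observe each node $M$ times and let $Z_0$ be $\sqrt M$ times the matrix of sample means. Then $E_0=0$.

If $b_k=1$, take an observation $o$ at $x_k$ and draw an artificial $\xi\sim\cN(0,I)$. Set
\begin{gather*}
z_k=\sqrt{c_k}\,o+\sqrt{1-c_k}\,\xi,\qquad z'=\sqrt{1-c_k}\,o-\sqrt{c_k}\,\xi,\\
Z_k=W_k^{-1/2}\big(W_{k-1}^{1/2}Z_{k-1}+\sqrt{1-c_k}\,\phi\,(z')^\top\big).
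\end{gather*}
The vectors $z_k$ and $z'$ are conditionally independent, and $\Delta_k=0$. The block matrix $W_k^{-1/2}(W_{k-1}^{1/2},\ \sqrt{1-c_k}\,\phi)$ has orthonormal rows. So the property is preserved, with
\[
|E_k|_F^2\le|E_{k-1}|_F^2+(1-c_k)|\epsilon(x_k)|^2.
\]

If $b_k=0$, take no observation. Since $W_{k-1}=W_k+c_k\phi\phi^\top$, the matrix $V$ below has orthonormal columns. Draw an artificial standard normal $(q+1)\times p$ matrix $\Xi$, and set
\[
V=\begin{pmatrix}W_k^{1/2}\\\sqrt{c_k}\,\phi^\top\end{pmatrix}W_{k-1}^{-1/2},\qquad
\begin{pmatrix}Z_k\\z_k^\top\end{pmatrix}=VZ_{k-1}+(I-VV^\top)\Xi.
\]
The result has independent normal entries with variance one, and mean $VW_{k-1}^{1/2}\beta+VE_{k-1}$. The property is again preserved. Now $|E_k|_F\le|E_{k-1}|_F$ and $|\Delta_k|\le|\epsilon(x_k)|+|E_{k-1}|_F/\sqrt{c_k}$.

By~\eqref{eq:interp}, the two recursions give $|E_k|_F\le C\Gamma^{-3/2}$. Since $c_k\ge(1+\bar\gamma\mu)^{-2}$, the first bound in~\eqref{eq:bias} follows. Each $\Delta_k(h)$ is linear in finitely many values of $h$, and is therefore continuous. The first $k$ answers use $qM+\sum_{i\le k}b_i$ observations, and~\eqref{eq:count} completes the proof.
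\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
Let $\varphi$ denote the standard normal density in any dimension. The map $u_{1:k}\mapsto y_{1:k}$ is a sequence of translations, each determined by earlier coordinates, so it preserves Lebesgue measure. Fix $y_{1:k}$. We may assume that $|\theta_i|\le R$ for all $i<k$, since otherwise $\tilde\pi_{k,h}=0$. Then $\pi_{k,h}=\prod_i\varphi(u_i-v_i(h))$.

Let $G$ be the set of $w=w_{0:k}$ for which all $k$ steps satisfy~\eqref{eq:accept}. This set does not depend on $h$. The means $A_ig_i$ and $\omega=\omega_{0:k}(h)$ do not depend on $w$, so
\begin{equation}\label{eq:fastdensity}
\tilde\pi_{k,h}=e^{-2\delta}\prod_{i=1}^k\varphi(u_i-A_ig_i)\int_G\varphi(w-\omega)\,dw
=e^{-2\delta}\pi_{k,h}\int_Ge^{\Lambda_k(h)+\Lambda_k'(h)}\varphi(w)\,dw.
\end{equation}
The number $\Lambda_k(h)$ does not depend on $w$ either. If it is at most $\delta$, the last integral is at most $e^\delta$, because $e^{\Lambda_k'(h)}\varphi(w)$ is a probability density. If it exceeds $\delta$, then~\eqref{eq:accept} forces $\Lambda_k(h)+\Lambda_k'(h)\le\delta$ on $G$, and the integral is again at most $e^\delta$.
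\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
It suffices to construct an almost surely terminating algorithm whose output density $\sigma_h$ is continuous into $L^\infty$ and satisfies $\sigma_h\le\frac32f_h$. Indeed, $2f_h-\sigma_h\ge f_h/2$ is then another family of densities that satisfies the hypotheses. Iterating gives $f_h=\sum_{j\ge1}2^{-j}\sigma_h^{(j)}$ in $L^1$. We draw $j$ with probability $2^{-j}$ and run the $j$th algorithm.

\emph{Candidates.} Let $t_1=0,t_2,\dots$ be dense in $\R^p$, and put $d_r(h,h')=\max_{l\le r}|h(t_l)-h'(t_l)|$. The class $\cH$ is uniformly Lipschitz, so the sets $\{d_r(\cdot,h)<4/r\}$ form a neighborhood base at $h$. Let $(h_i,r_i)_{i\ge1}$ list the pairs consisting of an element of a countable dense subset of $\cH$ and a positive integer, each pair infinitely often.

Let $\nu_i$ be the density $f_{h_i}$ conditioned on the smallest centered ball of integer radius that has mass greater than $9/10$. Call $i$ \emph{admissible} if $\nu_i\le\frac54f_h$ almost everywhere whenever $d_{r_i}(h,h_i)<3/r_i$.

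For every $h$, there are infinitely many admissible $i$ with $d_{r_i}(h,h_i)<1/r_i$. To see this, choose a centered ball of integer radius with $f_h$-mass greater than $9/10$. On that ball, $f_h$ is bounded away from zero. By continuity, there is an $r$ such that all $h',h''$ with $d_r(h',h),d_r(h'',h)<4/r$ give the ball mass greater than $9/10$ and satisfy $f_{h'}\le\frac98f_{h''}$ on it. Every $i$ with $r_i=r$ and $d_r(h,h_i)<1/r$ is then admissible.

\emph{Tests.} Test $i$ takes $N_i$ observations at each of $t_1,\dots,t_{r_i}$. It passes if every sample mean is within $2/r_i$ of the corresponding value of $h_i$. Write $d=d_{r_i}(h,h_i)$. For large $N_i$, the test passes with probability at least $1/2$ whenever $d<1/r_i$.

If $d\ge3/r_i$, passing requires one specified mean to err by at least $d/3$ in a specified direction. This has probability at most $e^{-N_id^2/18}$. Now $\nu_i$ is bounded and compactly supported, and $|h(0)|\le|h_i(0)|+d$. The lower bound on $f_h$ therefore lets us choose $N_i$ so large that also
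\[
e^{-N_id^2/18}\,\nu_i\le2^{-i-2}f_h\qquad\text{for all $h$ with }d\ge3/r_i.
\]

\emph{The algorithm.} Run the admissible tests in order until one passes. Its index $\mathcal I$ is almost surely finite. Return a draw from $\nu_{\mathcal I}$. For each $i$,
\[
\P_h(\mathcal I=i)\,\nu_i\le\big\{\tfrac54\P_h(\mathcal I=i)+2^{-i-2}\big\}f_h.
\]
Summing gives $\sigma_h\le\frac32f_h$. Each term $\P_h(\mathcal I=i)\nu_i$ is continuous in $h$. The terms after the $i$th sum to at most $\{\frac54\P_h(\mathcal I>i)+2^{-i}\}f_h$. The function $\P_h(\mathcal I>i)$ is continuous in $h$ and decreases to zero, so this tail can be made uniformly small near any given $h$. Thus $\sigma_h$ is continuous into $L^\infty$.

All choices above can be made by taking the first suitable integer, and admissibility can be checked on a countable dense set of $h$. The algorithm is therefore measurable in any additional parameter on which $f$ and $K$ depend measurably.
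\end{proof}

For Lemma~\ref{lem:accept} we need a maximal inequality. Write $\|g\|_1=\|g\|+\|\nabla g\|$.

\begin{lemma}\label{lem:maximal}
Let $\zeta_1,\dots,\zeta_n$ be adapted to a filtration, each standard normal given the past. Let $\mathcal G\subset\cH_{2R}$ and $\nu\ge1/\Gamma$. Suppose that the predictable vectors $f_i(h)$ satisfy, surely and for all $h,h'\in\mathcal G$,
\[
\sum_i|f_i(h)|^2\le\Gamma\nu^2,\qquad\sum_i|f_i(h)-f_i(h')|^2\le\Gamma^2\|h-h'\|_1^2.
\]
Then, for every $t>0$,
\[
\P\Big(\max_{k\le n}\sup_{h\in\mathcal G}\Big|\sum_{i\le k}\zeta_i^\top f_i(h)\Big|>t\Big)\le C\Gamma^{0.51}\nu/t.
\]
\end{lemma}

\begin{proof}
We use two standard results \citep[Theorem 2.7.1 and Corollary 2.2.8]{vdv1996}. Write $N(\varepsilon)$ for a covering number. First, the unit ball of $C^r([0,1]^p)$ satisfies $\log N(\varepsilon)\le C\varepsilon^{-p/r}$ in the uniform norm. Second, a separable process $X$ with sub-Gaussian increments for a semimetric satisfies $\E\sup|X|\le\E|X(h_1)|+C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$, for any index $h_1$.

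Cover $D$ by $CR^p$ unit cubes. On each, the coordinates of $h\in\cH_{2R}$ and of $\nabla h$ have $C^{s-1}$ norm at most $CR$. Hence $\log N(\varepsilon)\le CR^p(R/\varepsilon)^{p/(s-1)}$ for $\mathcal G$ in the norm $\|\cdot\|_1$.

Let $X_k(h)=\sum_{i\le k}\zeta_i^\top f_i(h)$. The exponential martingale shows that $X_n$ has sub-Gaussian increments for the semimetric $\min\{2\sqrt\Gamma\nu,\ \Gamma\|h-h'\|_1\}$. Therefore
\[
\E\sup_{\mathcal G}|X_n|\le C\sqrt\Gamma\,\nu\Big\{1+R^{p/2}\big(R\sqrt\Gamma/\nu\big)^{p/(2s-2)}\Big\}\le C\Gamma^{0.51}\nu.
\]
Here we used $R^{p/2}=\Gamma^{0.005}$, $R\sqrt\Gamma/\nu\le\Gamma^{1.51}$ and $p/(2s-2)\le1/398$. Doob's inequality for the submartingale $\sup_{\mathcal G}|X_k|$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Denote the true function by $h_\star$. The letter $h$ will range over the candidates in~\eqref{eq:accept}, with $g=h-h_0$ as before. Put
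\[
\eta=\Gamma^{-0.47},\qquad\rho=\Gamma^{-0.4}.
\]
Call an event \emph{likely} if its complement has probability at most $CR^{-1/4}$. Note that $R^{-1/4}\ge\Gamma^{-1/400}$. Entering the fast mode is likely. It is also likely that all pilot means have error at most $\Gamma^{-0.475}$, and then~\eqref{eq:nodes} gives $\|h_\star-h_0\|\le\eta$. Fix such a pilot.

For the analysis, generate all $n$ proposals whether or not they are accepted. With $g_i^\star=(h_\star-h_0)(x_i)+\Delta_i(h_\star)$, we have
\[
u_i=A_ig_i^\star+\zeta_i,\qquad w_i=B_ig_i^\star+\zeta_i',\qquad|g_i^\star|\le2\eta,
\]
where $\zeta_i$ and $\zeta_i'$ are standard normal given $u_{1:i-1}$ and $w_{0:i-1}$.

\emph{Step 1: The linearization error.} Let $r_i(h)=A_ig(x_i)-v_i(h)$. By Lemma~\ref{lem:resolvent}, $v_i(h)=(I+\gamma_i\bar J)^{-1}g(x_i)$, where $\bar J$ averages $\nabla h$ on the segment from $x_i$ to $x_i-\gamma_iv_i(h)$. Thus $|r_i(h)|\le\gamma_i|\bar J-\nabla h_0(x_i)|\,\|g\|$. For every $h\in\cH$ we obtain
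\begin{equation}\label{eq:crude}
|v_i(h)|^2\le c_i|g(x_i)|^2,\qquad|r_i(h)|\le L\gamma_i\|g\|,\qquad|B_i|^2\le2L\gamma_i.
\end{equation}
If $h\in\cH_{2R}$, the segment lies in $D$, and $|\bar J-\nabla h_0(x_i)|\le\|\nabla g\|+C\|g\|$. Taylor's formula on cubes of side $t\le1$, together with the equivalence of norms on polynomials of degree $s-1$, gives $\|\nabla g\|\le C(\|g\|/t+t^{s-1})$. Taking $t=\rho^{1/s}$ yields
\begin{equation}\label{eq:fine}
|r_i(h)|\le C\gamma_i\Gamma^{-0.79}\qquad\text{if }\|g\|\le\rho.
\end{equation}
For $h,h'\in\cH_{2R}$, Lemma~\ref{lem:resolvent} also gives
\[
r_i(h')-r_i(h)=A_i(h'-h)(x_i)-(I+\gamma_iJ)^{-1}(h'-h)(x_i-\gamma_iv_i(h))
\]
for some $\mu I\preceq J\preceq LI$. Since $|v_i(h)|\le\|g\|\le CR$, this implies
\begin{equation}\label{eq:lipschitz}
|r_i(h')-r_i(h)|\le C\gamma_iR\|h'-h\|_1.
\end{equation}

\emph{Step 2: The random terms.} Define
\[
X_k(h)=\sum_{i\le k}\zeta_i^\top r_i(h),\qquad X_k'(h)=\sum_{i\le k}(\zeta_i')^\top B_ig(x_i).
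\]
By~\eqref{eq:crude} and~\eqref{eq:lipschitz}, both satisfy the increment condition of Lemma~\ref{lem:maximal}. Apply that lemma to $X$ on $\{\|g\|\le\rho\}$, with $\nu=C\Gamma^{-0.79}$. Then apply it to $X$ and $X'$ on each set $\cH_{2R}\cap\{\|g\|\le2^j\rho\}$, with $\nu=C2^j\rho$, for $0\le j\le C\log\Gamma$. Outside an event of probability at most $C\Gamma^{-0.02}\log\Gamma$, we have for all $k$
\begin{align}
|X_k(h)|&\le\Gamma^{-0.2}&&\text{if }\|g\|\le\rho,\label{eq:Xnear}\\
|X_k(h)|+|X_k'(h)|&\le\Gamma^{0.53}\max\{\|g\|,\rho\}&&\text{if }h\in\cH_{2R}.\label{eq:Xfar}
\end{align}
By Markov's inequality, the following bounds are also likely:
\begin{equation}\label{eq:markov}
\sum_i(1-b_i)(|u_i|+|w_i|)\le\Gamma^{1.3},\qquad
\sum_i\gamma_i|\zeta_i|\le\Gamma R^{1/4},\qquad|w_0|^2\le\Gamma^{0.1}.
\end{equation}
Indeed, the first two sums have expectation at most $C\Gamma$, since $b_i$ is predictable. For the third, $\E|w_0|^2\le p(q+1)+(qM+M_0)\eta^2\le C\Gamma^{0.06}$.

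Assume~\eqref{eq:Xnear}--\eqref{eq:markov}. We now verify the second condition in~\eqref{eq:accept} for every $k$ and every $h$.

\emph{Step 3: Candidates near the pilot.} Suppose that $\|g\|\le\rho$. Since $A_ig_i-v_i=r_i+A_i\Delta_i$, expanding the squares gives
\[
\Lambda_k(h)\le\sum_{i\le k}(u_i-v_i(h))^\top\big(r_i(h)+A_i\Delta_i(h)\big)
\le|X_k(h)|+(2\eta+\rho)\sum_i|r_i(h)|+C\Gamma^{-0.2}.
\]
The last term comes from~\eqref{eq:bias} and~\eqref{eq:markov}. By~\eqref{eq:fine} and~\eqref{eq:Xnear}, $\Lambda_k(h)\le C\Gamma^{-0.19}\le\delta$.

\emph{Step 4: Candidates far from the pilot.} Suppose that $\|g\|>\rho$. Using $A_i^2+B_i^2=c_iI$, and summing over $1\le i\le k$, we have
\begin{align*}
\Lambda_k(h)+\Lambda_k'(h)={}&\sum\big\{u_i^\top r_i(h)+w_i^\top B_ig(x_i)\big\}+\sum(A_iu_i+B_iw_i)^\top\Delta_i(h)\\
&+\frac12\sum\big\{|v_i(h)|^2-c_i|g_i|^2\big\}+w_0^\top\omega_0(h)-\frac12|\omega_0(h)|^2.
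\end{align*}
By~\eqref{eq:crude}, the first sum is at most $X_k(h)+X_k'(h)+C\Gamma\eta\|g\|$. The second is at most $C\Gamma^{-0.2}$. In the third, the inequality $|v_i(h)|^2\le c_i|g(x_i)|^2$ cancels the quadratic terms and leaves at most $\|g\|\sum|\Delta_i(h)|\le\|g\|$. This cancellation is the reason that a fraction $c_i$ of an observation suffices. The last two terms total at most $|w_0|^2-|\omega_0(h)|^2/4$. Since $\Gamma^{0.1}\le\Gamma^{0.5}\|g\|$, we conclude that
\begin{equation}\label{eq:far}
\Lambda_k(h)+\Lambda_k'(h)\le X_k(h)+X_k'(h)+C\Gamma^{0.53}\|g\|-\tfrac14|\omega_0(h)|^2.
\end{equation}

First let $h\in\cH_{2R}$. By~\eqref{eq:nodes}, $|\omega_0(h)|^2\ge M\|g\|^2/C\ge\Gamma^{0.56}\|g\|/C$. In view of~\eqref{eq:Xfar}, the right side of~\eqref{eq:far} is negative.

Next let $h\notin\cH_{2R}$. Then $|g(0)|\ge R$ and $\|g\|\le|g(0)|+CR\le C|g(0)|$. Hence
\[
|\omega_0(h)|^2\ge M_0|g(0)|^2\ge\Gamma R^{1/2}\|g\|/C.
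\]
By~\eqref{eq:crude} and~\eqref{eq:markov}, $|X_k(h)|\le L\Gamma R^{1/4}\|g\|$. To bound $X_k'(h)$, note that $h'=h-g(0)$ and $h''=h_0+Rg(0)/|g(0)|$ both lie in $\cH_{2R}$, and
\[
g=(h'-h_0)+\frac{|g(0)|}R(h''-h_0).
\]
Since $X_k'$ is linear in $g$, inequality~\eqref{eq:Xfar} gives $|X_k'(h)|\le C\Gamma^{0.53}\|g\|$. The right side of~\eqref{eq:far} is again negative.

\emph{Step 5: Leaving the ball.} It remains to consider the first condition in~\eqref{eq:accept}. Compare the proposals with the process in which each $u_i$ has conditional law $\cN(v_i(h_\star),I)$. The latter follows~\eqref{eq:prox} up to and including its first exit from the ball of radius $R$. By~\eqref{eq:bias} and~\eqref{eq:fine}, the Kullback--Leibler divergence between the two laws is
\[
\frac12\E\sum_i|r_i(h_\star)+A_i\Delta_i(h_\star)|^2\le C\Gamma^{-0.58}.
\]
By Pinsker's inequality, their exit probabilities differ by at most $C\Gamma^{-0.29}$. Adding the probabilities of all exceptional events proves the lemma.
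\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The slow mode is well defined.} Fix a block, its starting point, its pilot and $y_{1:k-1}$. The normal means in $\pi_{k,h}$, and in the middle expression of~\eqref{eq:fastdensity}, are continuous in $h$ and do not depend on $y_k$. The set $G$ does not depend on $h$. So the numerator of~\eqref{eq:residual} is bounded, and it is continuous in $h$ uniformly in $y$.

The denominator is continuous by dominated convergence. By Lemma~\ref{lem:dominate}, it lies between $(1-e^{-\delta})\pi_{k-1,h}$ and $\pi_{k-1,h}$, where $\pi_{0,h}=1$. The same lemma gives
\[
f_h(y)\ge(1-e^{-\delta})\,\varphi\big(y-m_{\gamma_k}(h,\theta_{k-1})\big).
\]
Since $|m_{\gamma_k}(h,\theta_{k-1})|\le|h(0)|+L|\theta_{k-1}|$, Lemma~\ref{lem:slow} applies.

\emph{Exactness.} Condition on the earlier blocks and on the pilot. Suppose inductively that the announced values $y_{1:k-1}$ have density $\pi_{k-1,h}$. On the event that step $k$ uses the slow mode, their subprobability density is
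\[
\pi_{k-1,h}-\int\tilde\pi_{k,h}\,dy_k=\int(\pi_{k,h}-\tilde\pi_{k,h})\,dy_k.
\]
By~\eqref{eq:residual}, the slow mode contributes $\pi_{k,h}-\tilde\pi_{k,h}$ to the density of $y_{1:k}$. The fast mode contributes $\tilde\pi_{k,h}$. The total is $\pi_{k,h}$, as required. Concatenating the blocks gives an exact implementation.

\emph{Only finitely many blocks use the slow mode.} We return to the global numbering of steps and fix $h\in\cH$. Put $r=100p$, $V_k=|\theta_k-\theta_\star|^{2r}$ and $d=\theta_k^+-\theta_\star$. Expanding the normal moments and applying Lemma~\ref{lem:resolvent} gives
\[
\E(V_k\mid\theta_{0:k-1})\le|d|^{2r}+C\gamma_k^2(1+|d|^{2r-2})\le(1+\gamma_k\mu)|d|^{2r}+C\gamma_k\le V_{k-1}+C\gamma_k.
\]
Thus $V_k+C(\Gamma_n-\Gamma_k)$ is a nonnegative supermartingale for $k\le n$, and
\[
\P\Big(\max_{k\le n}V_k>t\Big)\le(V_0+C\Gamma_n)/t.
\]
Let block $j$ end at step $n_j$ and have radius $R_j$. Then $\Gamma_{n_j}\le C2^j$ and $R_j^{2r}\ge4^j$. For large $j$ we have $h\in\cH_{R_j}$ and $|\theta_\star|\le R_j/2$, so $\P(\max_{k\le n_j}|\theta_k|>R_j)=O(2^{-j})$. Average Lemma~\ref{lem:accept} over the starting point of the block, which has the correct law by exactness. Block $j$ uses the slow mode with probability $O(2^{-j/(400p)})$. By the Borel--Cantelli lemma, almost surely only finitely many blocks do so. Their total cost is almost surely finite.

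\emph{The count.} Consider a block $j$ that stays in the fast mode. Its pilot and test data use $2qM+M_0$ observations. By Lemma~\ref{lem:fraction}, at every step the number of observations used in the block exceeds the corresponding partial sum of the $c_k$ by at most $C2^{j(1-1/(200p))}$. If step $n$ lies in block $j>j_0$, then $\Gamma_n\ge2^{j-1}$. Summing over blocks gives, almost surely,
\[
T_n\le S_n+C\Gamma_n^{\,1-1/(200p)}+O(1).
\]
Theorem~\ref{thm:lower} gives $T_n\ge S_n$, which completes the proof.
\end{proof}

\end{document}
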